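# Equitable Rotation of Representative Clients in Federated Learning: A Tight Guarantee for Every Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Federated Learning, a server that always selects the most representative clients overuses a few of them, while a server that rotates blindly suffers unrepresentative rounds. SubTrunc and UnionFL address this tension with a truncated loss term and a look-back penalty, but give no guarantee that every round stays representative. This paper shows that both regularizers can be replaced by constraints. The benchmark for a round is the best utility guaranteed by any lottery that meets a loss quota and selects each client with probability at most $1/m$. For large $m$, a polynomial-time online algorithm, RotaFL, never selects a client twice within $(1-\varepsilon)m$ rounds. With very high probability, each round attains $1-\varepsilon$ of its quota and $1-1/e-\varepsilon$ of its benchmark. The submodular utilities may change in every round, and may carry $m^{1-\gamma}$ bits of information about recent selections, for any fixed $\gamma>0$. The factor $1-1/e$ is optimal even with unlimited computation. The slack in the window and the limit on information are also necessary.

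## I. Introduction

Federated Learning (FL) trains a shared model on the data of $n$ clients, at most $\kappa$ of which take part in any round [1]. DivFL [2] chooses this *cohort* by maximizing a submodular utility $f_t$ that measures how well the cohort's gradients stand in for everyone's. Such a rule tends to return to the same clients.

Castillo, Kaya, Ye and Hashemi [3] proposed two remedies. SubTrunc rewards a cohort for its total loss score $F_t(S)$, up to a level $b$. UnionFL penalizes clients used in the last $u$ rounds. Subject to $|S|\le\kappa$, the two methods respectively maximize

$$f_t(S)+\lambda\min\{b,F_t(S)\}\qquad\text{and}\qquad f_t(S)-\mu\,\big|S\cap(S_{t-u}\cup\dots\cup S_{t-1})\big|. \tag{1}$$

The convergence analysis in [3] *assumes*, through a bound on gradient bias, that every resulting cohort is representative. This leaves open the question behind both methods: **can clients be made to take turns while every round remains representative?**

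The difficulty is that rounds compete. A round that takes two members of a rare group may leave a later round with none. The server must avoid this without knowing which groups later rounds will need.

### A. Contributions

We compare each round with its *equitable share*. This is the best utility guaranteed by a lottery over cohorts that selects no client with probability above $1/m$. The main case is $m=n/\kappa$, where no client gets more than an equal chance. The lottery may be designed for that round alone, with unlimited computation and no look-back window.

Theorem 1 gives an online algorithm, RotaFL, that attains $1-1/e-\varepsilon$ of this share in every round. Its UnionFL penalty is identically zero for a window of $(1-\varepsilon)m$ rounds. When $m=n/\kappa$, this is nearly the longest window that full cohorts permit. The algorithm also meets SubTrunc's loss level up to a factor $1-\varepsilon$. A round fails with probability at most $\exp(-m^{1-\gamma})$, so the guarantee holds simultaneously over very long horizons.

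Theorem 2 shows that the result is tight in three ways:

1. No online algorithm improves on $1-1/e$ by more than $O(\varepsilon)$, whatever its running time.
2. No positive factor can be guaranteed without slack in the window.
3. No positive factor can be guaranteed if a utility may carry $O(m)$ bits about recent selections.

### B. Related Works

Mandatory rest periods are used in deployed FL systems, and Sun et al. [4] study their effect on participation bias. Papadigenopoulos and Caramanis [5] obtain a factor $1-1/e$ for the *cumulative* value of one fixed submodular function under rest periods. Our guarantee concerns every round, with changing utilities and a bound on cohort size.

For one fixed utility, maximizing the worst of $m$ disjoint sets goes back to Krause et al. [6]. Boehmer [7] obtains a factor $2/5$. Under constraints on each set, such as a size bound, his result estimates the optimum without constructing the sets.

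Our benchmark is a constrained version of the anyprice share of Babaioff, Ezra and Feige [8]. It dominates the maximin share of Budish [9], who also introduced the idea of computing a share for more agents than are present. For submodular agents known in advance, Ben Uziahu and Feige [10] obtain $1/3$ of the anyprice share and $10/27$ of the maximin share.

For agents arriving online, Chawla et al. [11] give a randomized constant-factor maximin guarantee. Kulkarni, Mehta and Shahkar [12] show that an adaptive adversary with $k$ additive types limits the factor to $O(1/\sqrt k)$. These results allow no slack, so they are not directly comparable with ours. With rounds read as agents, we show that an $\varepsilon$ slack gives the optimal factor $1-1/e$, even with nearly exponentially many types.

The proof borrows several tools:

- continuous greedy [13] and the separation of expensive from cheap elements [14];
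- multiplicative weights for packing [15];
- dependent rounding [16], [17] and its analysis through concavity [18];
- rescaling by survival probabilities, from online matching and edge coloring [19], [20].

The main new ingredient is a randomized plan for a round. Every outcome of the plan is good, its expected use of each client is nearly equitable, and each of its choices has $m^{1-o(1)}$ alternatives.

## II. Preliminaries and Background

Let $N$ be the set of clients, with $|N|=n\ge\kappa$. For a vector $x$, write $x(S)=\sum_{i\in S}x_i$, and let $\circ$ denote the entrywise product. Put $\alpha=1-1/e$.

**Definition 1 (Submodularity).** Let $\Delta_g(i|S)=g(S\cup\{i\})-g(S)$ be the *marginal gain* of $i$. A set function $g$ is *monotone* if all marginal gains are nonnegative. It is *submodular* if $\Delta_g(i|S)\ge\Delta_g(i|T)$ whenever $S\subseteq T$ and $i\notin T$. It is *supermodular* if $-g$ is submodular, and *modular* if it is both.

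**Definition 2 (Multilinear extension).** For $x\in[0,1]^N$, let $R(x)$ contain each $i$ independently with probability $x_i$. Set $\widehat g(x)=\mathbb E\,g(R(x))$.

The function $\widehat g$ is affine in each coordinate. If $g$ is submodular, its mixed second derivatives are nonpositive, so it is concave along nonnegative directions [13]. A nondecreasing concave function of a monotone submodular function is submodular.

**Proposition 1 (Concentration [21], [17]).** Let $Z\ge0$ be monotone submodular with marginal gains at most $1$, and let $\mu=\widehat Z(x)$. For all real $\lambda$,

$$\mathbb E\,e^{\lambda Z(R(x))}\le\exp\big((e^\lambda-1)\mu\big). \tag{2}$$

By Chernoff's method, any variable satisfying (2) for $\lambda\le0$ falls below $\mu-s$ with probability at most $e^{-s^2/(2\mu)}$. If it satisfies (2) for $\lambda\ge0$, it exceeds $\mu+s$ with probability at most $e^{-s^2/(2(\mu+s))}$.

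We use two ways of rounding a vector in $[0,1]^N$ to a set. *Independent rounding* rounds each coordinate separately, preserving its mean. *Pivotal rounding* [16] repeatedly moves two fractional coordinates in opposite directions until one is integral, preserving their sum and their means. A last fractional coordinate is rounded alone. If the coordinates sum to at least $1$, pivotal rounding returns a nonempty set.

## III. RotaFL: A Fairness-aware Client Selection Approach

### A. Formulation

In round $t$ the server observes a *demand* $(f_t,F_t,b_t)$ and then selects $S_t$. Here $f_t$ is the utility, $F_t(S)$ is a sum of nonnegative client scores, and $b_t\ge0$ is a quota. A schedule has *window* $u$ if $S_t\cap S_{t'}=\emptyset$ whenever $0<t-t'\le u$.

**Definition 3 (Equitable share).** The share $v(f,F,b)$ is the largest $v$ for which there is a random set $O$ such that $\mathbb P(i\in O)\le1/m$ for all $i$, and, with probability one,

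$$|O|\le\kappa,\qquad F(O)\ge b,\qquad f(O)\ge v.$$

We write $v_t$ for the share of round $t$.

If the demand never changes, no feasible schedule with window $m-1$ beats $v$ in its worst round. Indeed, a uniformly random one of $m$ consecutive cohorts is such a set $O$.

Fix $\varepsilon\in(0,1/6)$ and $\gamma\in(0,1)$. All asymptotics are for $m\to\infty$ with these two numbers fixed. Set

$$\eta=\frac1{\lceil15/\varepsilon\rceil},\qquad \theta=\frac1{\lceil\ln^2m\rceil},\qquad k=\frac{12}{\eta^2\theta},\qquad \tau=m^{-\gamma/4},$$

$$r=\lceil\log_{1+\eta}(2k/\eta)\rceil,\qquad Q=(k+1)^{(r+1)^2},\qquad \sigma=\frac{2Qk}{\eta^2m}.$$

Then $k$ is polylogarithmic, $Q=\exp(O((\ln\ln m)^3))$, and $\sigma=m^{-1+o(1)}$.

Given a target $V\ge0$, we normalize a demand by

$$\tilde f=\min\{f/V,1\},\qquad \omega_i=\min\{F(\{i\})/b,1\}.$$

If $V=0$, take $\tilde f\equiv1$. If $b=0$, omit every condition involving $\omega$. Note that $F(S)\ge b$ implies $\omega(S)\ge1$, and that $F(S)\ge b\,\omega(S)$ always holds.

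### B. Plans

Each round is first planned as if all clients were available. A *tree* has a probability vector $\nu$ on $N$ at each inner node, with one child for each client in the support of $\nu$. Each leaf has a vector $y\ge0$. The list $K$ of clients on the path to a leaf is its *core*, and $\omega(K)$ counts repeated clients with multiplicity. The intended cohort is $K\cup R(y)$.

A *plan* is a list of trees. Its *nominal run* picks a tree uniformly and descends according to the vectors $\nu$. The *load* of client $i$ is the expected sum of the $i$th entries of all vectors met, including $y$.

**Definition 4 (Valid plan).** A plan is valid if the following hold.

- **(P1)** It has at most $n^{2k}$ nodes and depth at most $k$. All entries of its vectors are at most $\sigma$.
- **(P2)** At every leaf:
  - $\mathbb E\tilde f(K\cup R(y))\ge\alpha-6\eta$, and $\Delta_{\tilde f}(i|K)\le\theta$ whenever $y_i>0$;
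  - some $\omega'\in[0,\theta]^N$ with $\omega'\le\omega$ satisfies $\omega'\cdot y\le1$ and $\omega(K)+\omega'\cdot y\ge1-3\eta$;
  - either $y=0$ and $|K|\le\kappa$, or $\kappa>k$ and $|K|+y(N)\le(1-\eta/2)\kappa$.
- **(P3)** Every client has load at most $(1+7\eta)/m$.

### C. The On-call Calendar

Time is divided into *blocks* of $M=\lfloor(1-13\eta)\eta m\rfloor$ rounds, and $1/\eta$ blocks form a *cycle*. Let $\Lambda=\lceil\eta^{-1}\ln(1/\eta)\rceil$.

At the start of each cycle, each client independently *rests* with probability $\eta$. A resting client draws a new uniform block number in $\{1,\dots,1/\eta\}$. The coins of $\Lambda$ fictitious earlier cycles are tossed at the start of round 1.

A client is *on call* in the block given by its latest number, provided that it is not resting and has rested in one of the previous $\Lambda$ cycles. Thus the on-call set of a block depends only on the coins of the last $\Lambda+1$ cycles. It contains each client independently with probability

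$$\pi=\eta(1-\eta)\big(1-(1-\eta)^\Lambda\big)\ge\eta-2\eta^2.$$

### D. Executing the Plans

Within a block, the server keeps a set $A$ of available clients and a *credit* $c_i$ for every $i\in N$. Let

$$a_i=\mathbf 1[i\in A]/c_i,\qquad q=\eta^2.$$

A *request* is a vector $z\ge0$. It is refused if $c_i-z_i<q$ for some $i$. Otherwise the server rounds $z\circ a$ to a set of *taken* clients, removes them from $A$, and replaces $c$ by $c-z$. A taken client that does not enter the cohort is simply unused in this block.

**Algorithm 1: RotaFL (one block)**

1. Set $A$ to the on-call set, and set $c_i=\pi$ for all $i$.
2. For each round $t$ of the block:
   - (a) Compute a target $V$ and a plan from the demand (Lemma 2). Pick one of its trees uniformly.
   - (b) At each inner node, request $(1+2\tau)\nu$ with pivotal rounding. Move to the child of the lowest-numbered client taken.
   - (c) At the leaf, request $y$ with independent rounding, obtaining a set $X$. Let $S=K\cup X$.
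   - (d) If $|S|\le\kappa$, $\tilde f(S)\ge\alpha-8\eta$ and $\omega(S)\ge1-5\eta$, select $S_t=S$. Otherwise record a *rejection* and repeat (c).

The block *aborts* if no plan is found, a request is refused, step (b) takes nobody, or $J=\lceil m^{1-\gamma}\rceil$ rejections occur. After an abort, the current and remaining rounds of the block select $\emptyset$.

## IV. Theoretical Analysis

### A. Assumptions and Related Concepts

**Assumption 1 (Demands).** Each $f_t$ is monotone submodular with $f_t(\emptyset)=0$, and is given by a value oracle. Each quota is feasible, meaning that Definition 3 can be met with $v=0$.

This covers the facility location and SubTrunc utilities of [3]. The quota $b_t=0$ is always feasible.

**Assumption 2 (Size).** $m\le n\le\exp(m^{1-\gamma})$.

**Assumption 3 (Limited adaptivity).** Let $D=(\Lambda+1)m$. The demand of round $t$ belongs to a *menu* of at most $\exp(m^{1-\gamma})$ demands. The menu is determined by the history up to round $t-D$, and is fixed in advance if $t\le D$. The choice from the menu may depend on the whole past, including the server's internal state.

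The server does not need to know the menus. Any sequence fixed in advance satisfies Assumption 3, as do demands computed from a model that is $D$ rounds old.

### B. Main Theoretical Results

**Theorem 1.** Let Assumptions 1–3 hold, and let $m\ge m_0(\varepsilon,\gamma)$. RotaFL runs in time polynomial in $n$ per round. Its cohorts always have size at most $\kappa$, and its schedule always has window at least $(1-\varepsilon)m$. For every round $t$, with probability at least $1-\exp(-m^{1-\gamma})$,

$$f_t(S_t)\ge(1-1/e-\varepsilon)\,v_t\qquad\text{and}\qquad F_t(S_t)\ge(1-\varepsilon)\,b_t. \tag{3}$$

The proof is in Appendix A. Since the penalty in (1) vanishes, the first bound also holds for the UnionFL objective, for every $\mu$ and every $u\le(1-\varepsilon)m$.

**Theorem 2.** The following hold for all randomized online algorithms, with unlimited computation and $b_t=0$.

- **(a)** Let $\kappa=m$ and $n=m^2$. For any algorithm with window at least $(1-\varepsilon)m$, there is a fixed sequence of utilities on which, with probability $1-o(1)$, some round $t\le2m/\varepsilon$ has $f_t(S_t)<(1-1/e+2\varepsilon)v_t$.
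- **(b)** Let $\delta\in(0,1)$, $\kappa=\lceil2/\delta\rceil$, $m\ge2$ and $n=\kappa m$. For any algorithm with window $m-1$, there is a fixed sequence on which, with probability at least $1/(2\kappa^2)$, some round $t\le m$ has $f_t(S_t)<\delta v_t$.
- **(c)** With the parameters of (b), a fixed menu of size at most $2^{\kappa m}$ lets an adaptive adversary force $f_t(S_t)<\delta v_t$ in some round, against any algorithm with window at least $m/2$.

The proof is in Appendix B. In part (a), the factor $1-1/e$ comes from not knowing the next round's utility. It therefore persists even if submodular maximization is free.

To apply Theorem 1 during training, let $\ell_i$ be the loss of client $i$, and put $\nabla\ell_0=0$. The normalized facility location utility at the model $w$ is

$$G_w(S)=\frac1n\sum_{i\in N}\Big(\|\nabla\ell_i(w)\|-\min_{j\in S\cup\{0\}}\|\nabla\ell_i(w)-\nabla\ell_j(w)\|\Big).$$

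Write $v(G_w)$ for its share with quota zero.

**Corollary 1.** Let each $\ell_i$ be $L$-smooth, and let $m,n$ be as in Theorem 1. Run RotaFL on $G_{\tilde w_t}$, where $\tilde w_t$ is determined by $w_{\max\{0,t-D\}}$ and any $\lfloor m^{1-\gamma}\rfloor$ further bits. With the probability in Theorem 1,

$$G_{w_t}(S_t)\ge(1-1/e-\varepsilon)\,v(G_{w_t})-6L\|w_t-\tilde w_t\|.$$

*Proof.* Assumption 3 holds. Changing $w_t$ to $\tilde w_t$ changes every utility value, and hence the share, by at most $3L\|w_t-\tilde w_t\|$. ∎

If the model has far fewer than $m^{1-\gamma}$ parameters, $\tilde w_t$ can be a fine quantization of the current model. For a large model, it can be the stale model plus a compressed update.

## V. Comparison with Baseline Rules

One example separates these guarantees from those of the usual rules. Let $n=\kappa m$ with $\kappa\ge2$, and let $Y$ be a group of $m$ clients. In every round let $f_t(S)=|S\cap Y|$, so that $v_t=1$.

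UnionFL with $\mu>1$ and a window of $(1-\varepsilon)m$ rounds, even if maximized exactly, exhausts $Y$ in $\lceil m/\kappa\rceil$ rounds. It then has utility zero until the first cohort leaves the window. With $\mu<1$ it violates the window instead. A uniformly random cohort misses $Y$ with probability tending to $(1-1/\kappa)^\kappa\ge1/4$. RotaFL respects the window and misses $Y$ with probability at most $\exp(-m^{1-\gamma})$.

## VI. Conclusion

Rotation and a loss quota can be enforced together while every round keeps $1-1/e-\varepsilon$ of its equitable share, and this factor is the best possible online.

The result has limits. It is asymptotic, and the threshold $m_0$ from our proof is far too large for practice. It concerns the selected cohorts, and does not by itself remove gradient bias or equalize test accuracy. Two open problems are to find a practical algorithm with a similar guarantee, and to determine the best factor for shorter windows under unlimited computation.

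## Appendix

### A. Analysis of RotaFL

We prove Theorem 1 first and the supporting lemmas afterwards. Lemma 1 shows that the available clients behave like an independent sample, however the requests are chosen. Lemma 2 builds a valid plan from the trees of Lemma 3.

**Proof of Theorem 1.**

*Size and window.* Step (d) enforces the size bound. A client is taken at most once in a block. Two of its on-call blocks either have the same number in different cycles, or are separated by a full cycle of rest. In both cases their indices differ by at least $1/\eta$. The window is therefore at least

$$(1/\eta-1)M\ge(1-15\eta)m\ge(1-\varepsilon)m.$$

The running time follows from Lemma 2 and the limit on rejections.

*Fixing the plans.* Consider one block. Condition on the history before the $\Lambda+1$ cycles whose coins determine its on-call set. A cycle has at most $m$ rounds, so this fixes the menus of all rounds in the block.

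Draw in advance, independently, all random samples that Lemma 2 would use for each of these rounds and each entry of its menu. This does not change the law of the execution. Condition on the samples too. All possible plans are now fixed, and the on-call set is still distributed as $R(\pi\mathbf 1)$.

By Lemma 2 and a union bound, except with probability $e^{-m/2}$, every one of these plans is valid and has $V\ge v/(1+\eta)$. Assume this holds. Then any cohort accepted in step (d) satisfies (3), since $(\alpha-8\eta)/(1+\eta)\ge\alpha-\varepsilon$. It remains to bound the probability of an abort.

*Typical states.* Let $B=(k+1)\sigma$. Let $\rho_i(o)\in[0,B]$ be the load of $i$ in a nominal run started at node $o$, and let $oj$ be the child of $o$ for client $j$.

Call $a$ *typical* if the following inequalities hold in every possible plan. At every inner node $o$ and for every $i$,

$$\sum_j\nu_ja_j\ge1-\tau,\qquad \sum_j\nu_ja_j\rho_i(oj)\le\sum_j\nu_j\rho_i(oj)+\tau B. \tag{4}$$

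At every leaf,

$$\mathbb E\tilde f(K\cup R(y\circ a))\ge\alpha-6\eta-\tau,\qquad \omega'\cdot(y\circ a)\ge\omega'\cdot y-\tau,\qquad (y\circ a)(N)\le y(N)+\tau\kappa, \tag{5}$$

where the expectation is over $R$ only.

Each inequality is an instance of Lemma 1. The function there is either $\tilde f(K\cup\cdot)$ or a modular function with weights $1$, $\rho_i(oj)/B$, $\omega'_j$ or $1/\kappa$. A block passes through at most $m^2$ states. So the probability that some state is atypical is at most

$$m^3e^{m^{1-\gamma}}n^{2k}(n+3)\exp\Big(-\frac{\tau^2q}{4\sigma}\Big)=\exp\big(-m^{1-\gamma/2-o(1)}\big).$$

For the rest of the analysis, stop the process at the first atypical state.

*Empty draws.* By (4), the vector rounded in step (b) has sum at least $(1+2\tau)(1-\tau)\ge1$. Hence somebody is taken.

*Rejections.* Taken clients leave $A$, so the members of $K$ are distinct and lie outside $X$. Given the past, $X$ is distributed as $R(y\circ a)$. If $y=0$, the cohort is accepted by (P2).

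Otherwise apply Proposition 1, using (P2), (5) and $\tau\le\eta/4$. The utility test and the quota test each fail with probability at most $e^{-\eta^2/(2\theta)}$. The size test fails with probability at most $e^{-\eta^2\kappa/32}\le e^{-3/(8\theta)}$.

Each attempt is thus rejected with conditional probability at most $m^{-2}$. There are at most $M+J\le m$ attempts. So $J$ rejections occur with probability at most $\binom mJm^{-2J}\le m^{-J}$.

*Refusals.* Fix a client $i$. Consider the mass requested on $i$ in the rest of the current round, counting a refused request but not repetitions of step (c). We claim that at a node $o$ of height at most $d$, its conditional expectation is at most

$$(1+2\tau)^d\big(\rho_i(o)+d\tau B\big). \tag{6}$$

This is clear at a leaf. At an inner node, child $oj$ is reached with probability at most $(1+2\tau)\nu_ja_j$. By induction and (4), the expectation is at most

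$$(1+2\tau)\nu_i+(1+2\tau)^{d-1}\Big[(1+2\tau)\Big(\sum_j\nu_j\rho_i(oj)+\tau B\Big)+(d-1)\tau B\Big].$$

Since $\rho_i(o)=\nu_i+\sum_j\nu_j\rho_i(oj)$, this is at most (6).

We have $k\tau\to0$ and $k\tau Bm\to0$. Averaging over the choice of tree and using (P3), a round therefore requests conditional expected mass at most $(1+8\eta)/m$ on $i$. This mass lies in $[0,2B]$. By the Azuma–Hoeffding inequality, its total over the block is at most

$$M(1+8\eta)/m+\eta^2\le\eta-4\eta^2,$$

except with probability $\exp(-\eta^4/(2MB^2))=\exp(-m^{1-o(1)})$. Repetitions of step (c) add at most $J\sigma\le\eta^2$. The total is then at most $\eta-3\eta^2\le\pi-q$, so $i$ causes no refusal.

Take a union bound over $i$ and add all the error probabilities. For large $m$, the sum is at most $\exp(-m^{1-\gamma})$. ∎

We now turn to the lemmas. The first allows requests to depend arbitrarily on the past, including on $A$.

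**Lemma 1.** Suppose that initially $A\sim R(\pi\mathbf 1)$ and $c=\pi\mathbf 1$. Let $a$ be the state after a given number of requests, or the final state if the process ends earlier. Fix $x\in[0,\sigma]^N$ and a monotone submodular $g\ge0$ with marginal gains at most $1$ and $\widehat g(x)\le1$. Then

$$\mathbb P\big(\widehat g(x\circ a)<\widehat g(x)-\tau\big)\le e^{-\tau^2q/(4\sigma)}.$$

If $g$ is modular, the same bound holds for the event $\widehat g(x\circ a)>\widehat g(x)+\tau$.

*Proof.* Credits stay at least $q$, so $qa\in[0,1]^N$. We first show that every supermodular $\varphi$ satisfies

$$\mathbb E\,\widehat\varphi(qa)\le\widehat\varphi(q\mathbf 1). \tag{7}$$

Initially the $a_i$ are independent with mean $1$, so equality holds by multilinearity.

Now consider a request $z$ that is not refused. Let $\xi$ be the vector being rounded, which starts at $z\circ a$. With $A$ and $c$ as they were before the request, define

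$$a_i(\xi)=\mathbf 1[i\in A]\,\frac{1-\xi_i}{c_i-z_i}.$$

This is the old state when rounding starts and the new state when it ends. Moreover, $qa(\xi)$ stays in the unit cube.

Each rounding step moves $a(\xi)$ along a line and preserves its mean. The direction has either one nonzero entry, or two of opposite signs. The function $\widehat\varphi$ is affine in each coordinate and has nonnegative mixed derivatives, so it is concave along such a line. By Jensen's inequality, no step increases $\mathbb E\,\widehat\varphi(qa(\xi))$. This proves (7).

For large $m$ we have $\sigma\le q$. Define

$$Z(T)=\frac q\sigma\,\mathbb E\,g\big(T\cap R(x/q)\big).$$

This function is nonnegative, monotone and submodular, with marginal gains at most $1$. It satisfies $\widehat Z(qa)=(q/\sigma)\widehat g(x\circ a)$.

The function $\varphi=e^{\lambda Z}$ is supermodular for $\lambda\le0$, and also for $\lambda\ge0$ if $g$ is modular. For these $\lambda$, Jensen's inequality, (7) and (2) give

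$$\mathbb E\,e^{\lambda\widehat Z(qa)}\le\mathbb E\,\widehat\varphi(qa)\le\widehat\varphi(q\mathbf 1)\le\exp\big((e^\lambda-1)\mu\big),\qquad \mu=\frac q\sigma\,\widehat g(x)\le\frac q\sigma.$$

Apply the tail bounds after Proposition 1 with $s=\tau q/\sigma$. ∎

The remaining lemmas estimate expectations of $[0,1]$-valued variables to inverse-polynomial accuracy. Polynomially many samples make each estimate accurate with probability at least $1-e^{-m}$. Trees are represented implicitly: the vector at a node is computed when the node is first visited, and is then stored.

**Lemma 2.** A polynomial-time procedure computes from a demand a target $V$ and an implicit plan. With probability at least $1-n^{3k}e^{-m}$, the plan is valid and $V\ge v/(1+\eta)$.

*Proof.* The share equals $f(O)$ for some set $O$ of size at most $\kappa$. So either $v=0$, or $f(\{i\})\le v\le\kappa f(\{i\})$ for some $i$. Try $V=0$ and all values $f(\{i\})(1+\eta)^j$ with $0\le j\le\log_{1+\eta}\kappa$. One of them lies in $[v/(1+\eta),v]$. Return the largest target for which the following construction does not fail.

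Run exponential weights over the clients for $T=\lceil m^2\eta^{-2}\ln n\rceil$ iterations. In each iteration:

1. Scale the weights to prices $p$ with $p(N)=m$.
2. Obtain a tree from Lemma 3. The construction fails if that lemma's procedure fails, which cannot happen when $V\le v$.
3. Estimate the tree's load vector $\rho$ by nominal runs, to within $\eta/m$ in each entry.
4. Use $m$ times the estimate as the gain vector, which lies in $[0,m]^N$.

Since $p\cdot\rho\le1+4\eta$, the weighted average gain in each iteration is at most $1+5\eta$. The average regret of exponential weights is at most $m\sqrt{\ln n/T}\le\eta$ [22, Theorem 2.2]. So every client's average gain is at most $1+6\eta$, and its true average load is at most $(1+7\eta)/m$.

The list of the $T$ trees thus satisfies (P3). It has at most $T(k+1)n^k\le n^{2k}$ nodes, and it inherits the rest of (P1) and (P2) from Lemma 3. Counting all targets and all nodes, visited or not, at most $n^{k+O(1)}\le n^{3k}$ estimates are involved. ∎

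The last lemma builds one inexpensive tree. Once prices are fixed, a sizeable fraction of the benchmark cohorts have almost the same composition by price and score. Their members can then be mixed freely, which gives many alternatives for each choice.

**Lemma 3.** Let $p\ge0$ satisfy $p(N)=m$, and suppose all estimates are accurate. A polynomial-time procedure either fails or returns an implicit tree that has depth at most $k$, has entries at most $\sigma$, satisfies (P2), and has a load vector $\rho$ with $p\cdot\rho\le1+4\eta$. It does not fail if $V\le v$.

*Proof.* Call the case $\kappa\le k$ *small* and the other case *large*. Set $\beta=\eta/k$ in the small case and $\beta=\eta\theta/2$ in the large case.

*Step 1: Profiles.* A client is *cheap* if $p_i\le\beta$. Divide higher prices into the $r$ levels $(\beta(1+\eta)^{j-1},\beta(1+\eta)^j]$. These cover all prices up to $2$, and more expensive clients are discarded. Divide the weights $\omega_i$ in the same way, with lowest level $[0,\eta/k]$.

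A *class* consists of the clients with the same price level and the same weight level. In the small case every class is *counted*. In the large case only the classes that are not cheap are counted.

A *profile* assigns an integer $n_C\ge0$ to each counted class, with total at most $\min\{\kappa,2/\beta\}\le k$. There are at most $Q$ profiles. Put $\sigma_0=2Q/(\eta m)$. For a profile, let $P$ be the set of $x\in[0,\sigma_0]^N$ that vanish on discarded clients and satisfy

$$x(N)\le\kappa,\qquad p\cdot x\le1+\eta,\qquad \omega\cdot x\ge1,\qquad x(C)=n_C\ \text{ for counted }C.$$

Suppose $V\le v$, and take $O$ from Definition 3. Since $\mathbb E\,p(O)\le1$, Markov's inequality gives $p(O)\le1+\eta$ with probability at least $\eta/2$. On this event the counts $|O\cap C|$ form a profile. Hence some profile occurs together with this event with probability at least $\eta/(2Q)$.

Let $x^*$ be the vector of inclusion probabilities of $O$, conditioned on both events. Then $x^*\in P$ for this profile. Since $\tilde f(O)=1$, submodularity gives

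$$\sum_ix_i^*\,\Delta_{\tilde f}(i|S)\ge1-\tilde f(S)\qquad\text{for all }S\subseteq N. \tag{8}$$

*Step 2: Continuous greedy.* Let $\Pi(x)$ contain each $i$ independently with probability $1-e^{-x_i}$, and put $H(x)=\mathbb E\tilde f(\Pi(x))$. Then $\partial_iH(x)=\mathbb E\,\Delta_{\tilde f}(i|\Pi(x))$, and all second derivatives of $H$ lie in $[-1,0]$.

For each profile with $P\ne\emptyset$, start at $x=0$ and make $I=\kappa^2/\eta$ steps. In each step, estimate the entries of $\nabla H(x)$ to within $\eta/(4\kappa)$. Then add $x'/I$ to $x$, where $x'\in P$ maximizes the inner product with the estimate. The final $x$ lies in $P$.

For the profile of Step 1, (8) and Taylor's theorem show that each step increases $H$ by at least $(1-H-\eta)/I$. The final value is therefore at least $\alpha-\eta$.

Estimate each final value to within $\eta/2$. Keep any $x$ whose estimate is at least $\alpha-3\eta/2$, and fail if there is none. There is no failure when $V\le v$. From here on we use only that $x\in P$ and $H(x)\ge\alpha-2\eta$.

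*Step 3: Drawing from the counted classes.* For each counted class with $n_C>0$, list $n_C$ copies of the distribution $x|_C/n_C$. Call the resulting list $\nu^1,\dots,\nu^s$. Let $x^0$ be the restriction of $x$ to the uncounted classes, and put $y^0=(1-\eta)x^0$.

The set $\Pi(x)$ is distributed as the union of independent sets $\Pi(\nu^1),\dots,\Pi(\nu^s),\Pi(x^0)$. Take independent $X_j\sim\nu^j$. For every $S$,

$$\mathbb E\tilde f(S\cup\Pi(\nu^j))\le\tilde f(S)+\sum_i\nu^j_i\,\Delta_{\tilde f}(i|S)=\mathbb E\tilde f(S\cup\{X_j\}).$$

So replacing each $\Pi(\nu^j)$ by $\{X_j\}$ does not lower the expected value. Neither does replacing $\Pi(x^0)$ by $R(x^0)$. Scaling $x^0$ to $y^0$ loses at most $\eta$, by concavity. Thus the functions

$$h_j(K)=\mathbb E\tilde f\big(K\cup\{X_{j+1},\dots,X_s\}\cup R(y^0)\big)$$

satisfy $h_0(\emptyset)\ge\alpha-3\eta$.

Put $\zeta=\eta/k$, and consider a node at depth $j-1<s$ with path $K$. The variable $h_j(K\cup\{X_j\})$ lies in $[0,1]$ and has mean $h_{j-1}(K)$. So it is at least $h_{j-1}(K)-\zeta$ with probability at least $\zeta$.

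Estimate every $h_j(K\cup\{i\})$ to within $\zeta/2$. Keep the portion of $\nu^j$ of mass $\zeta$ with the highest estimates, splitting one atom if necessary. Normalize it to obtain this node's vector $\nu$. Its entries are at most $\sigma_0/\zeta=\sigma$. *Every* $i$ in its support satisfies $h_j(K\cup\{i\})\ge h_{j-1}(K)-2\zeta$.

Consequently, every path $K$ of length $s$ satisfies

$$\mathbb E\tilde f(K\cup R(y^0))\ge\alpha-5\eta,\qquad \omega(K)+\omega\cdot y^0\ge1-2\eta. \tag{9}$$

For the second inequality, the $j$th client belongs to the class of $\nu^j$, so its weight is at least $(1-\eta)\,\omega\cdot\nu^j-\eta/k$. Summing and using $\omega\cdot x\ge1$ gives the bound.

In the small case $y^0=0$. The tree ends here, and (P2) holds with $y=\omega'=0$.

*Step 4: Removing large gains.* In the large case, let $U(K)$ be the set of clients $i$ such that either $\Delta_{\tilde f}(i|K)>\theta$, or $\omega(K)<1$ and $\omega_i>\theta$. While $y^0(U(K))\ge\eta$, add an inner node whose vector is $y^0|_{U(K)}$, normalized. Its entries are at most $\sigma_0/\eta\le\sigma$.

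Each such draw raises $\tilde f(K)$ by more than $\theta$, or raises $\omega(K)$ by more than $\theta$ from below $1$. So there are at most $2/\theta$ such draws. They preserve (9).

Once $y^0(U(K))<\eta$, end with a leaf whose vector $y$ is $y^0$ set to zero on $U(K)$. This lowers each left side of (9) by at most $\eta$. If $\omega(K)\ge1$, take $\omega'=0$. Otherwise let $\omega'$ be $\omega$ restricted to the support of $y$ and divided by $\max\{1,\omega\cdot y\}$.

The depth is at most $2/\beta+2/\theta\le\eta k/2\le\eta\kappa/2$, and $y(N)\le(1-\eta)\kappa$. This proves (P2).

*Step 5: Price.* Fix any path from the root to a leaf. A node of Step 3 in a class that is not cheap has $p\cdot\nu\le(1+\eta)\,p\cdot\nu^j$. Nodes supported on cheap clients cost at most $\beta$ each. Their total is at most $k\beta=\eta$ in the small case and $2\beta/\theta=\eta$ in the large case. The leaf costs at most $p\cdot x^0$. Therefore

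$$p\cdot\rho\le(1+\eta)\,p\cdot x+\eta\le1+4\eta.\qquad∎$$

### B. Lower Bounds

**Proof of Theorem 2.** In (a) and (b) we draw a random sequence independently of the algorithm. Averaging then yields a fixed sequence.

*(a)* In each round, draw a fresh uniform partition of $N$ into sets $O_1,\dots,O_m$ of size $\kappa$, and let

$$f_t(S)=1-\prod_{j=1}^m\big(1-|S\cap O_j|/\kappa\big).$$

This is the probability that $S$ meets a set formed by one independent uniform element from each $O_j$. Hence it is monotone submodular. Also $v_t=1$, as witnessed by a uniformly random $O_j$.

Put $u=\lceil(1-\varepsilon)m\rceil$ and $s_t=|S_t|/\kappa$. For $t>u$, the previous $u$ cohorts block a fraction $\phi_t=\frac1m\sum_{j=1}^us_{t-j}$ of the clients. The blocked set is independent of the new partition. By Hoeffding's inequality for sampling without replacement, a given $O_j$ has blocked fraction at least $\phi_t-\varepsilon/2$, except with probability $e^{-\varepsilon^2\kappa/2}$. With probability $1-o(1)$, this holds for all $j$ and all $u<t\le2m/\varepsilon$.

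Suppose that on this event every round $t\le2m/\varepsilon$ has $f_t(S_t)\ge1-1/e+2\varepsilon$. Then $s_t\ge f_t(S_t)\ge1/2$ throughout.

Fix $t>u$. Let $s^*=\min\{s_{t-u},\dots,s_{t-1}\}$ and $x_j=|S_t\cap O_j|/\kappa$. Then

$$1-x_j\ge\phi_t-\varepsilon/2\ge(1-2\varepsilon)s^*,$$

and so

$$1+5\varepsilon\le-\ln\big(1-f_t(S_t)\big)\le\sum_j\frac{x_j}{1-x_j}\le\frac{s_t}{(1-2\varepsilon)s^*}.$$

It follows that $s_t\ge(1+\varepsilon)s^*$. By induction, $s_t\ge(1+\varepsilon)^j/2$ for $t>ju$. For $j=\lceil1/\varepsilon\rceil+1$ this exceeds $1$, while $ju+1\le2m/\varepsilon$. This contradicts $|S_t|\le\kappa$.

*(b)* We adapt the idea of the examples in [12]. Let $f^0(S)=|S|/\kappa$. For a set $Y$ of $m$ clients, let $f^Y(S)=\min\{1,|S\cap Y|\}$. All these utilities have share $1$, and $f^0(S)\ge\delta$ requires $|S|\ge2$.

Use $f^0$ in round 1. Use $f^Y$ in rounds $2,\dots,m$, for one uniformly random $Y$. If round 1 succeeds, two of its clients lie in $Y$ with probability at least

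$$\frac{m(m-1)}{n(n-1)}\ge\frac1{2\kappa^2}.$$

On that event, the next $m-1$ rounds have at most $m-2$ members of $Y$ between them. One of these rounds has utility zero.

*(c)* The menu consists of $f^0$ and all the $f^Y$, so it has at most $2^{\kappa m}$ entries. Use $f^0$ for $\lceil m/2\rceil$ rounds. If they all succeed, at least $m$ clients are blocked. Choose $Y$ among them and present $f^Y$. This round has share $1$ and utility zero. ∎
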